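# FORWARD ESTIMATION FOR IRREGULARLY OBSERVED STATIONARY PROCESSES

Claude

*Autonomous unpublished manuscript*

A real valued continuous time stationary process with unknown distribution is observed on a prescribed increasing sequence of compact sets $S_n$. At step $n$ one has to estimate $E(X_{t_n}\mid X_s: s\in S_n)$, where $t_n\in S_{n+1}$. We determine the schedules $(S_n,t_n)$ for which a single estimator makes the Cesàro averages of the errors tend to zero in mean for all integrable processes. For integer times the condition is that every set of indices of positive upper density contains a sequence along which the sets $S_n-t_n$ increase. No such estimator exists for almost every Poisson schedule, or for almost every pattern of independently missing observations.

For readings at the times $\lfloor n\alpha+\theta\rfloor$, $\alpha>2$, almost sure convergence of the averages can be achieved for all bounded processes if and only if $\alpha$ is rational. For irrational $\alpha$ and almost every $\theta$, convergence in mean can be achieved if and only if $\alpha$ is badly approximable.

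*Keywords:* nonparametric estimation, continuous time stationary processes, irregular sampling

*Classification:* 60G10, 60G25, 62G05

## 1. INTRODUCTION

The forward problem of Cover [7] asks whether the conditional expectation of the next value of a stationary process can be learned from the values seen so far, when nothing else is known about the distribution. Bailey [3] proved that, even for binary processes, the error cannot always be made to vanish almost surely (see also Ryabko [17]). By shifting the backward scheme of Ornstein [16] he did obtain an estimator with

$$\frac1N\sum_{n=1}^N\big|\hat R_n-E(X_n\mid X_0,\dots,X_{n-1})\big|\to0\quad\text{almost surely.}\tag{1}$$

Quantization carried this over to bounded real valued processes, cf. Algoet [1] and Morvai, Yakowitz and Györfi [15]. Morvai and Weiss [12] treated unbounded processes. If convergence in probability suffices, no averaging is needed, cf. Morvai, Yakowitz and Algoet [14].

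In continuous time, Scarpellini [18] studied the backward problem. Morvai and Weiss [13] removed his restrictions and proved a forward theorem in Cesàro averages. Their scheme has an uninterrupted record of the process at its disposal, and reads it on finer and finer grids of its own choice.

Often the statistician has no such choice. (A river gauge may be out of order from time to time, or may be read only when an inspector visits.) The best forecast is then the conditional expectation given what was actually observed. In this paper we ask for which observation schedules this forecast can be learned universally.

For a fixed finite alphabet, and readings at integer times $s_n=O(n)$, a standard argument shows that there is no obstruction. There is a measure with respect to which $N$ consecutive coordinates of any stationary process have relative entropy $o(N)$, cf. [17]. Deleting coordinates does not increase relative entropy, so the chain rule and Pinsker's inequality give the analogue of (1) in mean. One might expect quantization to extend this to real values, as it did before. It does not.

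We give a necessary and sufficient condition for convergence in mean. It applies to all schedules in which each predicted value is observed before the next prediction is made. Roughly, the observed sets, seen from the time to be predicted, must contain increasing sequences within every set of indices of positive upper density. The usual random schedules violate this condition. We also show that it is not sufficient for almost sure convergence. Thus there are explicit schedules on which weakly consistent universal estimators in Cesàro averages exist and strongly consistent ones do not.

The closest earlier results are those of [12, 13, 14], which concern complete records. Anava, Hazan and Zeevi [2] allow arbitrary missing data, but compete only with autoregressive predictors. Hanneke [9] studies which input sequences permit the universal learning of a fixed function. Here the function to be learned changes with the observed set.

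The next section describes the scheme and states the results. The proofs are in Section 3, and four auxiliary propositions are collected in the Appendix.

## 2. RESULTS

We work in the framework of [13]. A stationary process is $X_t(\omega)=X_0(T_t\omega)$, where $T_t$, $t\in\mathbb R$, is a jointly measurable flow of probability preserving transformations and $X_0$ is real valued. Such a process is continuous in probability. Ergodicity is not assumed. Our counterexamples belong to the class $\mathcal E$ of ergodic processes with values in $[0,1]$ whose paths are right continuous with left limits.

A *schedule* consists of nonempty compact sets $S_1\subset S_2\subset\cdots$ of real numbers and times $t_n\in S_{n+1}\setminus S_n$. It is nonrandom and known. Put

$$\mathcal F_n=\sigma(X_s:s\in S_n),\qquad m_n=E(X_{t_n}\mid\mathcal F_n).$$

An *estimator* is a sequence of measurable functions $\hat R_n$ of $(X_s)_{s\in S_n}$. The functions may depend on the schedule but not on the distribution of the process. There are two main examples.

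- *Readings* at times $s_0<s_1<\cdots$. Here $S_n=\{s_0,\dots,s_{n-1}\}$ and $t_n=s_n$.
- *A record with interruptions* and a horizon $\beta>0$. Here $S$ is a closed set containing $0$, the times $t_n\in S$ satisfy $t_1\ge\beta$ and $t_{n+1}\ge t_n+\beta$, and $S_n=S\cap[0,t_n-\beta]$.

The *view* at step $n$ is the set $V_n=S_n-t_n$. We say that closed sets $W_i$ converge to a closed set $W$ if $\operatorname{dist}(x,W_i)\to\operatorname{dist}(x,W)$ for every $x\in\mathbb R$. With this convergence the closed subsets of $\mathbb R$, including the empty set, form a compact metrizable space.

A sequence of indices $n_1<n_2<\cdots$ is a *chain* if $V_{n_i}$ converges to a closed set $W$ and

$$\text{either }0\in W,\quad\text{or there are numbers }h_i\to0\text{ such that }V_{n_i}+h_i\subset W\text{ for all }i.$$

The first alternative is the degenerate case in which observations approach the time to be predicted. The second says that, up to a vanishing shift, the views approach their limit from inside.

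Call the schedule an *integer schedule* if all $S_n\subset\mathbb Z$. In that case $0\notin W$, $h_i=0$ eventually, and each finite subset of $W$ lies in all late views of the chain. Hence a set of indices contains a chain if and only if it contains an infinite sequence with $V_{n_1}\subset V_{n_2}\subset\cdots$.

Write $\bar d(I)=\limsup_N|I\cap[1,N]|/N$. Our condition is the following.

**(C)** *Every set of indices $I$ with $\bar d(I)>0$ contains a chain.*

The scheme is a weighted average of experts, a method used for stationary processes by Györfi and Lugosi [8]. A *rule* consists of bounded open intervals $O_1,\dots,O_d$ with rational endpoints and a function $f:\mathbb R^d\to[0,1]$ obtained by truncating a polynomial with rational coefficients. The rule *applies* at step $n$ if $V_n$ meets every $O_i$. It then selects $v_i\in V_n\cap O_i$, in a way that depends only on this intersection, and predicts $f(X_{t_n+v_1},\dots,X_{t_n+v_d})$. Enumerate the rules so that the first has $d=0$ and $f=0$. This rule always applies.

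An *expert* is a finite ordered list of rules that includes the first rule. At each step it follows the earliest rule in its list that applies. Enumerate the experts, and let $f_n^j$ be the prediction of expert $j$ at step $n$.

For a continuous $\varphi:\mathbb R\to[0,1]$ put $Y_n=\varphi(X_{t_n})$ and

$$w_n^j=2^{-j}\exp\Big(-\frac12\sum_{i<n}(Y_i-f_i^j)^2\Big),\qquad R_n=\frac{\sum_jw_n^jf_n^j}{\sum_jw_n^j}.\tag{2}$$

To handle unbounded processes, let

$$R_n^\varphi=\begin{cases}R_n&\text{if }\sum_{i\le n}R_i\le2\sum_{i<n}Y_i,\\0&\text{otherwise.}\end{cases}\tag{3}$$

Finally, with $\varphi_k^\pm(x)=\min(1,(\pm x-k)^+)$, define

$$\hat R_n=\sum_{k=0}^\infty\big(R_n^{\varphi_k^+}-R_n^{\varphi_k^-}\big).\tag{4}$$

By (3), only finitely many terms are nonzero. Since $t_i\in S_n$ for $i<n$, the estimate depends only on $(X_s)_{s\in S_n}$.

**Theorem 1.** *For any schedule the following are equivalent.*

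*(a) Condition (C) holds.*

*(b) For every stationary process with $E|X_0|<\infty$, the estimator (4) satisfies*

$$\lim_{N\to\infty}\frac1N\sum_{n=1}^NE|\hat R_n-m_n|=0.$$

*(c) There is an estimator such that $\frac1N\sum_{n=1}^N|\hat R_n-m_n|\to0$ in probability for every process in $\mathcal E$.*

Note that (C) holds if all views lie in one closed set and converge to it outside a set of indices of density zero. This covers an uninterrupted record, and readings at the nonnegative integers with any set of density zero deleted. Random schedules behave differently.

**Corollary.** *Let the reading times be produced in one of the following ways.*

*(i) Each nonnegative integer is retained independently with probability $p$, where $0<p<1$.*

*(ii) The gaps $s_n-s_{n-1}$ are positive, independent and identically distributed, with a continuous distribution function.*

*Then for almost every realization of the schedule, no estimator has property (c).*

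Note the order of the quantifiers: the schedule is fixed first, and the estimator must then work for all processes. Our counterexamples store information in remote digits of the observations, so they rely on the readings being exact.

Without averaging, positive density is replaced by infinitude.

**Theorem 2.** *For an integer schedule, there is an estimator with $E|\hat R_n-m_n|\to0$ for all stationary processes with values in $[0,1]$ if and only if every infinite set of indices contains two elements $l<n$ with $V_l\subset V_n$.*

In other words, the views must be well-quasi-ordered by inclusion. The last result concerns equally spaced readings whose times are rounded down to integers. Let $\|x\|$ be the distance from $x$ to the nearest integer. Recall that $\alpha$ is *badly approximable* if $\inf_{q\ge1}q\|q\alpha\|>0$.

**Theorem 3.** *Let $\alpha>2$, $\theta\in[0,1)$, and let the readings be at $s_n=\lfloor n\alpha+\theta\rfloor$, $n\ge0$.*

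*(i) If $\alpha$ is rational, then for every bounded stationary process the estimator (4) satisfies*

$$\lim_{N\to\infty}\frac1N\sum_{n=1}^N|\hat R_n-m_n|=0\quad\text{almost surely.}\tag{5}$$

*(ii) If $\alpha$ is badly approximable, then (C) holds for every $\theta$. If $\alpha$ is irrational and not badly approximable, then (C) fails for almost every $\theta$.*

*(iii) If $\alpha$ is irrational, then, whatever $\theta$ is, no estimator satisfies (5) for all processes in $\mathcal E$.*

For example, from readings at $\lfloor n\sqrt5\rfloor$ the conditional expectations can be learned in Cesàro averages in mean, but not almost surely. Thus (C) is necessary for (5) but not sufficient. We do not have a characterization of all the schedules that permit (5).

## 3. PROOFS OF THE THEOREMS

**Proof that (a) implies (b).** Fix a stationary process and a continuous $\varphi:\mathbb R\to[0,1]$. Put $\mu_n=E(Y_n\mid\mathcal F_n)$. For a closed set $V$ let

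$$\rho(V)=E\big(\varphi(X_0)-E(\varphi(X_0)\mid X_v:v\in V)\big)^2.$$

By stationarity, every bounded $\mathcal F_n$-measurable $Z$ satisfies

$$E(Y_n-Z)^2=\rho(V_n)+E(Z-\mu_n)^2.\tag{6}$$

The function $\rho$ is nonincreasing in $V$. Moreover, $\rho(V+h)^{1/2}$ is the $L^2$ distance of $\varphi(X_{-h})$ from the functions of $(X_v)_{v\in V}$. Therefore

$$|\rho(V+h)^{1/2}-\rho(V)^{1/2}|\le\big(E(\varphi(X_h)-\varphi(X_0))^2\big)^{1/2},$$

and the right side tends to zero with $h$. Also $\rho(W)=0$ if $0\in W$. It follows that along a chain with limit $W$,

$$\liminf_i\rho(V_{n_i})\ge\rho(W).\tag{7}$$

For the $k$th rule define its worst risk

$$\rho_k=\sup_{v_1\in O_1,\dots,v_d\in O_d}E\big(\varphi(X_0)-f(X_{v_1},\dots,X_{v_d})\big)^2.$$

Let $\rho_K^*(n)$ be the least $\rho_k$ among the rules $k\le K$ that apply at step $n$. Let $j(K)$ be an expert that lists the first $K$ rules in increasing order of $\rho_k$. Then

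$$E(Y_n-f_n^{j(K)})^2\le\rho_K^*(n).\tag{8}$$

Fix $\delta>0$ and consider the sets

$$G_K=\{n:\rho_K^*(n)>\rho(V_n)+\delta\},$$

which decrease with $K$. We claim that

$$\text{if }I\setminus G_K\text{ is finite for every }K,\text{ then }I\text{ contains no chain.}\tag{9}$$

Indeed, take any chain, with limit $W$. By martingale convergence and polynomial approximation there are $v_1,\dots,v_d\in W$ and a truncated rational polynomial $f$ with

$$E\big(\varphi(X_0)-f(X_{v_1},\dots,X_{v_d})\big)^2<\rho(W)+\delta/2.$$

The left side is continuous in $(v_1,\dots,v_d)$. Small intervals around these points therefore give a rule $k$ with $\rho_k<\rho(W)+\delta/2$. This rule applies at all late steps of the chain, and by (7) all late steps lie outside $G_k$. This proves (9).

Suppose that $\bar d(G_K)>c>0$ for all $K$. Choose $0=N_0<N_1<\cdots$ such that $|G_K\cap(N_{K-1},N_K]|\ge cN_K$. The union of these sets has positive upper density, and by (9) it contains no chain. Hence (C) implies $\bar d(G_K)\to0$.

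By (6) and (8), $E(f_n^{j(K)}-\mu_n)^2\le\delta+1_{G_K}(n)$. Since $\delta$ was arbitrary,

$$\inf_j\limsup_N\frac1N\sum_{n\le N}E(f_n^j-\mu_n)^2=0.\tag{10}$$

Proposition 4.1 in the Appendix, together with (6) and (10), gives

$$\frac1N\sum_{n\le N}E(R_n-\mu_n)^2\to0.\tag{11}$$

Now consider the modification (3). Looking at the last $n\le N$ at which the inequality in (3) holds, we get

$$\sum_{n\le N}R_n^\varphi\le2\sum_{n\le N}Y_n.\tag{12}$$

If $n'$ is the last $n\le N$ at which it fails, then $\sum_{i\le n'}R_i>2\sum_{i\le n'}Y_i-2$. Hence

$$\sum_{n\le N}|R_n-R_n^\varphi|\le\sum_{i\le n'}R_i\le2+2\sum_{n\le N}|R_n-\mu_n|+2\max_{n\le N}\Big|\sum_{i\le n}(Y_i-\mu_i)\Big|.\tag{13}$$

If it never fails, the left side is zero. The variables $Y_i-\mu_i$ are bounded martingale differences, since $t_i\in S_{i+1}$. By (11) and Doob's inequality the right side of (13) has expectation $o(N)$. Thus

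$$\frac1N\sum_{n\le N}E|R_n^\varphi-\mu_n|\to0.$$

By (12), this average is at most $3E\varphi(X_0)$ for every $N$. We have $x=\sum_k(\varphi_k^+(x)-\varphi_k^-(x))$ and $|x|=\sum_k(\varphi_k^+(x)+\varphi_k^-(x))$. Summing over these functions and using dominated convergence proves (b).

It is clear that (b) implies (c). The remaining implication, and all our other negative results, rest on one construction.

**The counterexample processes.** A *block system* consists of the following data:

- a number $\eta>0$;
- nonempty finite sets of indices $D_1,D_2,\dots$ with $\max D_r<\min D_{r+1}$, such that $\operatorname{dist}(0,V_l)\ge\eta$ for all $l$ in $D=\bigcup_rD_r$;
- for each $l\in D$, a nonempty finite set $F_l\subset V_l$ and a number $\varepsilon_l>0$.

Write $l\to n$ if there is $h$ with $|h|\le\eta$ such that $\operatorname{dist}(v+h,V_n)\le\varepsilon_l$ for all $v\in F_l$.

Fix a block system and a stationary ergodic sequence $\Gamma=(\Gamma_a)_{a\in\mathbb Z}$ of random subsets of $D$. Let $\Theta$ be uniform on $[0,\eta)$ and independent of $\Gamma$. Divide the line into the cells

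$$C_a=[a\eta-\Theta,(a+1)\eta-\Theta),$$

and let $a(n)$ be the index of the cell containing $t_n$. Call $n\in D_r$ *fresh* if $n\in\Gamma_{a(n)}$ and there is no $l\in\Gamma_{a(n)}\cap(D_1\cup\dots\cup D_{r-1})$ with $l\to n$.

Each cell will carry a random bit. An enciphered copy of the bit is split into shares, as in the secret sharing scheme of Ito, Saito and Nishizeki [10]. At a fresh step the observations determine the bit, but only through a cipher which the estimator has had no chance to learn.

Choose a positive integer $b_r$ which, for every value of $\Theta$, bounds the number of cells meeting the compact set

$$Z_r^*=\bigcup_{l\in D_r}\ \bigcup_{v\in F_l}(S_{\max D_r}-v).$$

Put $M_r=2^{r+2}b_r$. A *code* is a sequence $c=(c_r)$ of maps $c_r:\{1,\dots,M_r\}\to\{0,1\}$.

Give cell $a$ a fair bit $B_a$, and keys $\kappa_{a,r}$ uniform on $\{1,\dots,M_r\}$. These are independent of each other and of $(\Theta,\Gamma)$. The $r$th *message* of cell $a$ is the pair

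$$\big(\kappa_{a,r},\ B_a+c_r(\kappa_{a,r})\bmod2\big).$$

Identify the $2M_r$ possible pairs with the nonzero residues modulo $2M_r+1$.

For $l\in D_r$, divide every cell into the same number of equal half open intervals of length at most $\varepsilon_l$, called $l$-intervals. To each $l$-interval $Q\subset C_a$ attach a *group of shares* $(\sigma_{l,Q,v})_{v\in F_l}$. These are residues modulo $2M_r+1$, chosen uniformly subject to one constraint: their sum is the $r$th message of cell $a$ if $l\in\Gamma_a$, and is zero otherwise. Independent randomness is used for different groups. Any proper subfamily of a group is independent and uniform, whatever the prescribed sum is.

At time $t$, list for every $l\in D$ and $v\in F_l$ the share $\sigma_{l,Q,v}$, where $Q$ is the $l$-interval containing $t-v$. Write this list, in a fixed order and a fixed binary format, as a sequence of bits $\xi_1(t),\xi_2(t),\dots$. Define

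$$X_t=\frac78B_a+\frac14\sum_{i\ge1}3^{-i}\xi_i(t),\qquad t\in C_a.$$

The value $X_t$ determines $B_a$ and the list, and $|X_t-B_a|\le1/8$.

For a fixed code, $X$ is a function on the suspension flow, with constant roof $\eta$, over the product of $\Gamma$ and an independent identically distributed sequence. So it is stationary and ergodic. Its paths are uniform limits of right continuous step functions. Hence $X\in\mathcal E$.

Let $\hat R_n$ be any estimator. Truncating it to $[0,1]$ does not increase its error on $\mathcal E$, so assume that it takes values in $[0,1]$. Put

$$e_n=\big(|\hat R_n-B_{a(n)}|-\tfrac18\big)^+1_{\{n\text{ is fresh}\}}.$$

For $n\in D$, the observations at the times $t_n+v$, $v\in F_n$, display all shares of the $n$-interval containing $t_n$. Their sum tells whether $n\in\Gamma_{a(n)}$. If so, then for a fixed code it also determines $B_{a(n)}$, and consequently $|m_n-B_{a(n)}|\le1/8$. Thus, for every fixed code,

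$$e_n\le|\hat R_n-m_n|\quad\text{almost surely.}\tag{14}$$

Now choose the code at random, with independent fair entries, independently of everything else. Write $\mathbb E$ for the resulting expectation. We claim that

$$\mathbb E(e_n\mid\Theta,\Gamma)\ge\tfrac14\,1_{\{n\text{ is fresh}\}}.\tag{15}$$

Fix $\Theta$ and $\Gamma$ such that $n\in D_r$ is fresh, and let $a^*=a(n)$. With probability at least $1-\sum_{r'}b_{r'}/M_{r'}=3/4$, the keys have the following property: for every $r'\ge r$, the key $\kappa_{a^*,r'}$ differs from $\kappa_{a,r'}$ for all other cells $C_a$ meeting $Z_{r'}^*$. Fix such keys.

Flip the bit $B_{a^*}$ and all the entries $c_{r'}(\kappa_{a^*,r'})$ with $r'\ge r$. This preserves the joint law of the bits and the code. We check that it does not change the conditional law of $(X_s)_{s\in S_n}$ given the bits and the code. The bit $B_{a^*}$ is not displayed on $S_n$, because $\operatorname{dist}(t_n,S_n)\ge\eta$. A share $\sigma_{l,Q,v}$ is displayed on $S_n$ exactly when $Q+v$ meets $S_n$.

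For $r'\ge r$, the $r'$th message of $a^*$ is unchanged. The $r'$th message of another cell changes only if that cell misses $Z_{r'}^*$. Since $S_n\subset S_{\max D_{r'}}$, no share of such a message is displayed.

For $r'<r$, only the message of $a^*$ changes. A group carrying it has $l\in\Gamma_{a^*}\cap D_{r'}$ and $Q\subset C_{a^*}$. If all its shares were displayed, then $h=x-t_n$, for any $x\in Q$, would show that $l\to n$. This is excluded because $n$ is fresh.

Thus every group whose sum changes has an undisplayed share, and the law of the observations is unchanged. It follows that, given $\Theta$, $\Gamma$ and these keys, $B_{a^*}$ is a fair bit independent of the observations. The conditional mean of $|\hat R_n-B_{a^*}|$ is then $1/2$. Since $\frac34\cdot\frac12-\frac18=\frac14$, we obtain (15).

**Proof that (c) implies (a).** Suppose that (C) fails. Proposition 4.2 gives a block system with $\bar d(D)>0$ in which $l\to n$ never holds when $l$ is in an earlier block than $n$. Take $\Gamma_a=D$ for all $a$. Then every $n\in D$ is fresh.

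If an estimator had property (c), then (14) would give $\frac1N\sum_{n\le N}Ee_n\to0$ for every code. By bounded convergence, $\frac1N\sum_{n\le N}\mathbb Ee_n\to0$. But by (15) the upper limit is at least $\bar d(D)/4$. The proof of Theorem 1 is complete. □

**Proof of the Corollary.** We use Proposition 4.3 and its notation. The hypothesis on small distances holds by the law of large numbers.

In case (i), $V_l$ has $l$ points. By the ergodic theorem, almost surely each fixed set of $l$ negative integers is contained in $V_n$ with frequency $p^l$. Hence $\psi(l)=p^l$.

In case (ii), let $l\ge2$ and $\varepsilon\le1/2$, and condition on $s_0,\dots,s_l$. If $n\in U(l,\varepsilon)$, then $V_n\cap[s_0-s_l-1,0]$ contains two points whose distance is within $2\varepsilon$ of $s_1-s_0$. By the ergodic theorem, the frequency of this event is its probability for a renewal process run backwards from $0$. That process has finitely many points in the interval, and almost surely no two of them are at distance exactly $s_1-s_0$. Letting $\varepsilon\to0$ gives $\psi(l)=0$.

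In both cases Proposition 4.3 shows that (C) fails. □

**Proof of Theorem 2.** By Ramsey's theorem, the stated condition is equivalent to the requirement that every infinite set of indices contains a chain.

If it fails, apply Proposition 4.2 and take $\Gamma_a=D$. By (15), $\mathbb Ee_n\ge1/4$ on the infinite set $D$. By (14) and bounded convergence, $E|\hat R_n-m_n|$ cannot tend to zero for every code.

Suppose that it holds. Let $L=L(n)$ be the largest integer for which there are $n_1<\dots<n_L=n$ whose views increase and all have the same intersection with $[-L,L]$. Then $L(n)\to\infty$. Otherwise $L$ would be bounded along an infinite increasing sequence of views, which is impossible because such a sequence stabilizes on every bounded interval.

Take $\varphi(x)=x$ on $[0,1]$, and run (2) on the steps $n_1,\dots,n_L$ only. Its $u$th prediction has the form $\Phi_u(X_{t_{n_u}+v}:v\in V_{n_u})$. Since $V_{n_u}\subset V_n$, we may define

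$$\hat R_n'=\frac1L\sum_{u=1}^L\Phi_u(X_{t_n+v}:v\in V_{n_u}).$$

This is a shifted form of the progressive mixture rule, cf. Catoni [5]. Convexity, stationarity, Proposition 4.1 and (8) give, for every $K$,

$$E(X_{t_n}-\hat R_n')^2\le\frac1L\sum_{u=1}^L\rho_K^*(n_u)+\frac{2j(K)}L.$$

For large $n$ the intervals of the first $K$ rules lie in $[-L,L]$, and then $\rho_K^*(n_u)=\rho_K^*(n)$ for all $u$.

Some $G_K$ is finite, for otherwise an increasing sequence with its $K$th term in $G_K$ would contain no chain, by (9). With this $K$, (6) yields $\limsup_nE(\hat R_n'-m_n)^2\le\delta$. Since $\delta$ is arbitrary, the proof is complete. □

**Proof of Theorem 3.** Let $\langle x\rangle$ denote the fractional part of $x$, and put $y_n=\langle n\alpha+\theta\rangle$. Then

$$V_n=\{\lfloor y_n-i\alpha\rfloor:1\le i\le n\}.$$

*(i)* Let $\alpha=p/q$. Then $s_{n+q}=s_n+p$ and $V_n\subset V_{n+q}$, so (C) holds.

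Fix $\varphi$ and an expert $j$. We can write $(f_n^j-\mu_n)^2=g_n\circ T_{s_n}$, where $0\le g_n\le1$. Along each residue class modulo $q$ the functions $g_n$ converge almost surely. Indeed, the rule and the points chosen by the expert stabilize, and $E(\varphi(X_0)\mid X_v:v\in V_n)$ is a martingale.

Maker's theorem [11] states that if a uniformly bounded sequence $g_i'$ converges almost surely and $T$ preserves the probability, then $\frac1N\sum_{i\le N}g_i'\circ T^i$ converges almost surely. Apply it to $T_p$ on each residue class. It shows that $\frac1N\sum_{n\le N}(f_n^j-\mu_n)^2$ has an almost sure limit $\Lambda_j$. By (10), $\inf_jE\Lambda_j=0$.

Now

$$(Y_n-R_n)^2-(Y_n-f_n^j)^2=(R_n-\mu_n)^2-(f_n^j-\mu_n)^2+2(Y_n-\mu_n)(f_n^j-R_n).$$

The last term is a bounded martingale difference, so its averages tend to zero almost surely. By Proposition 4.1,

$$\limsup_N\frac1N\sum_{n\le N}(R_n-\mu_n)^2\le\inf_j\Lambda_j=0\quad\text{almost surely.}$$

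The right side of (13) is then almost surely $o(N)$. For a bounded process only finitely many of the $\varphi_k^\pm$ contribute to (4), and (5) follows.

*(ii)* From now on $\alpha$ is irrational. Let $\mathcal A_l$ be the partition of $[0,1)$ into half open intervals with left endpoints $\langle i\alpha\rangle$, $0\le i\le l$. Let $A_l$ be the interval containing $y_l$. These partitions are nested and their mesh tends to zero.

The equality $\lfloor y_l-i\alpha\rfloor=\lfloor y_n-i'\alpha\rfloor$ forces $|i-i'|\alpha<2$, hence $i=i'$. On $[0,1)$ the function $y\mapsto\lfloor y-i\alpha\rfloor$ jumps only at $\langle i\alpha\rangle$. Therefore, for $l<n$,

$$V_l\subset V_n\iff y_n\in A_l.\tag{16}$$

Suppose that $\|q\alpha\|\ge c/q$ for all $q\ge1$, with $c>0$. Then the intervals of $\mathcal A_N$ have length at least $c/N$, and the points $y_1,\dots,y_N$ are at least $c/N$ apart. So an interval $A\in\mathcal A_N$ contains at most $2N|A|/c$ of these points.

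For $n\le N$, the interval $A_n$ contains the member of $\mathcal A_N$ in which $y_n$ lies. Hence, for any set of indices $I$ and any $K$, the union of the $A_n$ with $n\in I\cap(K,N]$ has measure at least $c|I\cap(K,N]|/(2N)$. Thus $\bigcup_{n\in I,\,n>K}A_n$ has measure at least $c\bar d(I)/2$ for every $K$. If $\bar d(I)>0$, some point belongs to infinitely many $A_n$ with $n\in I$. These intervals are nested, so by (16) their indices form a chain. This proves (C).

Suppose next that $\alpha$ is not badly approximable. By (16) and equidistribution, the function $\psi$ of Proposition 4.3 is $\psi(l)=|A_l|$. Rotating by $-l\alpha$, we see that $|A_l|$ is the length $\gamma_l(\theta)$ of the half open arc containing $\theta$ when the circle is cut at the points $-i\alpha$, $0\le i\le l$. This length is nonincreasing in $l$. By Proposition 4.3 it suffices to show that

$$\gamma(\theta):=\liminf_NN\gamma_N(\theta)=0\quad\text{for almost every }\theta.$$

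Since $\gamma_{l+1}(\theta-\alpha)\le\gamma_l(\theta)$, we have $\gamma(\theta-\alpha)\le\gamma(\theta)$. By ergodicity of the rotation, $\gamma$ is almost everywhere constant.

Let $0<\varepsilon<1/2$. There are infinitely many continued fraction denominators $q$ of $\alpha$ with $qd<\varepsilon/2$, where $d=\|q\alpha\|$. The next denominator exceeds $1/(2d)$, and so exceeds $N=\lfloor\varepsilon/d\rfloor$. By the best approximation property, the points $-i\alpha$, $0\le i\le N$, are at least $d$ apart. The pairs $-i\alpha$, $-(i+q)\alpha$ with $0\le i\le N-q$ therefore bound distinct arcs of length $d$. These arcs have total length at least $\varepsilon/2$, and on them $N\gamma_N\le\varepsilon$. Consequently $\gamma\le\varepsilon$ on a set of positive measure, hence almost everywhere. This proves (ii).

*(iii)* We shall construct a block system and a stationary sequence $\Gamma$ such that, with positive probability, the fresh indices have positive upper density.

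This suffices. Some ergodic component of $\Gamma$ has the same property, and we use that component in the counterexample processes. If an estimator satisfied (5) on $\mathcal E$, then (14) and Fubini's theorem would give $\frac1N\sum_{n\le N}e_n\to0$ almost surely for the random code. Conditional bounded convergence and (15) would then force the fresh indices to have density zero almost surely.

Take $\eta=1/2$, $F_l=V_l$ and $\varepsilon_l=1/4$. Then $a(n)=2s_n$, and $l\to n$ means $V_l\subset V_n$. We construct $D_r$ recursively, together with an exceptional set of indices $Z_r$ of upper density at most $\delta_r=2^{-r-5}$. The other symbols introduced at stage $r$ are local to that stage.

Take $k$ and $J:\{0,1\}^k\to\{0,\dots,k\}$ from Proposition 4.4 with $\delta=\delta_r$. Choose an integer $H\ge4k/\delta_r$ and put $\tau=\delta_r/(4kH)$. Choose $N_0$ beyond all earlier blocks, and so large that for all $N\ge N_0$,

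$$|(Z_1\cup\dots\cup Z_{r-1})\cap(N,2N]|\le N/8.\tag{17}$$

For $i=1,\dots,k$, choose first an integer $q_i\ge\alpha$ and then an integer $N_i\ge2N_{i-1}$ such that, with $\lambda_i=q_i/\alpha$,

$$\|\lambda_is_l\|\le\tau\ \text{ for all }l\le2N_{i-1},\qquad q_i\operatorname{mesh}(\mathcal A_{N_i})\le\tau.\tag{18}$$

Let $I_j$ be the set of integers in $(N_j,2N_j]$, and put $D_r=I_0\cup\dots\cup I_k$.

Let $Z_r$ consist of those $n$ for which $\|\lambda_is_n\|\le1/H$ for some $i$. We have

$$\lambda_is_n\equiv q_i(\theta-y_n)/\alpha\pmod1.\tag{19}$$

The points $y_n$ are equidistributed and $q_i/\alpha\ge1$. Hence $\bar d(Z_r)\le4k/H\le\delta_r$.

Let $\zeta_1,\dots,\zeta_k$ be uniform on $[0,1)$, and let $\chi_i(h)$, $1\le i\le k$, $0\le h<H$, be fair bits. All of these are independent, and independent of the other stages and of $\Theta$. Define a stationary process $z(t)\in\{0,1\}^k$ by

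$$z_i(t)=\chi_i\big(\lfloor H\langle\zeta_i+\lambda_it\rangle\rfloor\big),$$

and put

$$\Gamma_a\cap I_j=\{l\in I_j:J(z(a/2-s_l))=j\},\qquad0\le j\le k.$$

Doing this at every stage defines a stationary sequence $\Gamma$.

We claim that if $n>\max D_r$ and $n\notin Z_r$, then

$$P\big(l\to n\text{ for some }l\in\Gamma_{a(n)}\cap D_r\big)\le2\delta_r.\tag{20}$$

Since $n\notin Z_r$, the words $x=z(0)$ and $x'=z(s_n)$ use different entries of each $\chi_i$. So they are independent and uniform. Outside an event of probability at most $4kH\tau=\delta_r$, none of the numbers $\zeta_i$ and $\zeta_i+\lambda_is_n$ is within $\tau$ of a multiple of $1/H$. Assume this, and let $l\in I_j$ satisfy $l\to n$.

For $i\le j$, (16), (18) and (19) give $\|\lambda_i(s_n-s_l)\|\le q_i|y_n-y_l|\le\tau$. For $i>j$, (18) gives $\|\lambda_is_l\|\le\tau$. Hence

$$z(s_n-s_l)=(x_1,\dots,x_j,x_{j+1}',\dots,x_k').$$

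If also $l\in\Gamma_{a(n)}$, then $J$ takes the value $j$ on this word. By Proposition 4.4, the probability that this happens for some $j$ is at most $\delta_r$. This proves (20).

At stage $r$ let $j^*=J(z(0))$. By the definition of $\Gamma$, every $n\in I_{j^*}$ belongs to $\Gamma_{a(n)}$. The index $j^*$ is independent of the earlier stages. By (17), and by (20) for the earlier stages, the expected proportion of elements of $I_{j^*}$ that are not fresh is at most

$$\frac18+2\sum_{r'\ge1}\delta_{r'}<\frac14.$$

So at each stage, with probability at least $1/2$, at least half of $I_{j^*}$ is fresh. With probability at least $1/2$ this happens at infinitely many stages, and then the fresh indices have upper density at least $1/4$. The proof of Theorem 3 is complete. □

## 4. APPENDIX

The first proposition is the standard bound for exponential weights.

**Proposition 4.1.** (Cf. Cesa-Bianchi and Lugosi [6], Chapter 3.) *For arbitrary $Y_n,f_n^j\in[0,1]$, the predictions (2) satisfy*

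$$\sum_{n\le N}(Y_n-R_n)^2\le\sum_{n\le N}(Y_n-f_n^j)^2+2j\qquad\text{for all }j,N.$$

Proof. Let $w_n=\sum_jw_n^j$, so that $w_1=1$. For $y\in[0,1]$ the function $x\mapsto\exp(-(y-x)^2/2)$ is concave on $[0,1]$. Hence $w_{n+1}\le w_n\exp(-(Y_n-R_n)^2/2)$. Multiply these inequalities, use $w_{N+1}\ge w_{N+1}^j$, and take logarithms. □

The next proposition extracts a block system from a set without chains.

**Proposition 4.2.** *Let $I$ be an infinite set of indices containing no chain. Then there is a block system in which $l\to n$ fails whenever $l\in D_{r'}$, $n\in D_r$ and $r'<r$. If $\bar d(I)>0$, it can be chosen with $\bar d(D)>0$.*

Proof. By compactness of the space of closed sets, $\inf_{n\in I}\operatorname{dist}(0,V_n)>0$. Otherwise $I$ would contain a chain whose limit contains $0$.

Fix a countable base of this space. For every closed set $W$ there are a basic neighborhood $\mathcal O$ of $W$ and a positive integer $p$ such that

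$$V_l+h\not\subset W\quad\text{whenever }l\in I,\ l\ge p,\ V_l\in\mathcal O,\ |h|\le1/p.\tag{21}$$

Indeed, if there were none, shrinking $\mathcal O$ and letting $p\to\infty$ would produce a chain in $I$ with limit $W$.

For each $l$, the set of those $W$ that contain $V_l+h$ for some $|h|\le1/p$ is closed. So the set $\mathcal C(\mathcal O,p)$ of all $W\in\mathcal O$ satisfying (21) is Borel. These countably many Borel sets cover the space.

Assume that $\bar d(I)>0$. Along a subsequence of $N$, the measures

$$\frac1N\sum_{n\in I,\ n\le N}\delta_{V_n}$$

converge weakly to a nonzero measure $\nu$. Some $\mathcal C(\mathcal O,p)$ contains a compact set $\mathcal C$ with $\nu(\mathcal C)>0$. Increasing $p$ preserves (21), so we may assume that $\eta=1/p$ is less than $\inf_{n\in I}\operatorname{dist}(0,V_n)$.

Let $l\in I$, $l\ge p$ and $V_l\in\mathcal O$. For nonempty finite $F\subset V_l$ and $\varepsilon>0$, consider the closed set

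$$\mathcal W(F,\varepsilon)=\Big\{W:\min_{|h|\le\eta}\max_{v\in F}\operatorname{dist}(v+h,W)\le\varepsilon\Big\}.$$

These sets decrease as $F$ increases and $\varepsilon$ decreases. By compactness of $[-\eta,\eta]$, their intersection consists of the $W$ that contain $V_l+h$ for some $|h|\le\eta$. By (21) it misses $\mathcal C$. Since $\mathcal C$ is compact, there are $F_l$ and $\varepsilon_l$ such that $\mathcal W(F_l,\varepsilon_l)$ misses $\mathcal C$. With this choice, $l\to n$ means $V_n\in\mathcal W(F_l,\varepsilon_l)$.

Put $N_0=p$. Given $D_1,\dots,D_{r-1}$, the set

$$\mathcal O_r=\mathcal O\setminus\bigcup_{l\in D_1\cup\dots\cup D_{r-1}}\mathcal W(F_l,\varepsilon_l)$$

is open and contains $\mathcal C$. By weak convergence there is $N_r>N_{r-1}$ such that

$$D_r=\{n\in I:N_{r-1}<n\le N_r,\ V_n\in\mathcal O_r\}$$

has at least $\nu(\mathcal C)N_r/2$ elements. This is the required block system.

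If $I$ is only assumed infinite, take $\mathcal C=\{W\}$, where $W$ is a subsequential limit of $(V_n)_{n\in I}$, with $\mathcal O$ and $p$ as in (21). Repeat the construction, choosing $N_r$ so that $D_r$ is nonempty. □

The following test for the failure of (C) involves only the frequencies with which views reappear. Let $U(l,\varepsilon)$ be the set of $n$ for which there is $|h|\le1/2$ with $\operatorname{dist}(v+h,V_n)<\varepsilon$ for all $v\in V_l$. Put

$$\psi(l)=\lim_{\varepsilon\downarrow0}\bar d(U(l,\varepsilon)).$$

For an integer schedule, $\psi(l)=\bar d\{n:V_l\subset V_n\}$.

**Proposition 4.3.** *Suppose that for some $\eta>0$ the set $Z=\{n:\operatorname{dist}(0,V_n)<\eta\}$ has upper density less than $1/8$, and that*

$$\liminf_{N\to\infty}\sum_{N<l\le2N}\psi(l)=0.$$

*Then (C) fails.*

Proof. Choose recursively integers $N_r>2N_{r-1}$, and numbers $\varepsilon_l>0$ for $N_r<l\le2N_r$, such that

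$$\sum_{N_r<l\le2N_r}\bar d(U(l,\varepsilon_l))<2^{-r-3}.$$

The union of $Z$ with the sets $U(l,\varepsilon_l)$ from the stages before $r$ has upper density less than $1/4$. We may therefore take $N_r$ so large that at least $N_r/2$ integers of $(N_r,2N_r]$ lie outside this union. Let $I$ consist of these integers, for all $r$. Then $\bar d(I)\ge1/4$.

Suppose that $I$ contains a chain with limit $W$. Since $I$ misses $Z$, we have $0\notin W$. So $V_l+h\subset W$ for some $l\in I$ and $|h|\le1/2$. The distance functions converge uniformly on compact sets, so all late terms of the chain lie in $U(l,\varepsilon_l)$. This contradicts the definition of $I$. □

The recursion in the last proposition is the one behind Carleson's counterexample for the bidisc [4], written here in terms of words.

**Proposition 4.4.** *For every $\delta>0$ there are $k\ge1$ and a map $J:\{0,1\}^k\to\{0,\dots,k\}$ such that, for independent uniform words $x,x'\in\{0,1\}^k$,*

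$$P\big(J(x_1,\dots,x_j,x_{j+1}',\dots,x_k')=j\text{ for some }0\le j\le k\big)\le\delta.$$

Proof. Define $J_p$ on words of length $2^p-1$ by binary search. Let $J_0=0$ on the empty word. For a word $(z,b,z')$ with middle bit $b$ and halves of length $2^p-1$, put

$$J_{p+1}(z,b,z')=\begin{cases}J_p(z)&\text{if }b=0,\\2^p+J_p(z')&\text{if }b=1.\end{cases}$$

Let $u_p$ be the probability in the statement for $J_p$, so that $u_0=1$.

For $J_{p+1}$, an index $j<2^p$ with the stated property exists exactly when the middle bit of $x'$ is $0$ and the event for $J_p$ occurs for the left halves of $x$ and $x'$. An index $j\ge2^p$ exists exactly when the middle bit of $x$ is $1$ and the event for $J_p$ occurs for the right halves. These two events are independent, and each has probability $u_p/2$. Hence

$$u_{p+1}=u_p-u_p^2/4.$$

The sequence $u_p$ decreases to a fixed point of this recursion, which must be zero. □

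## REFERENCES

[1] P. Algoet: Universal schemes for prediction, gambling and portfolio selection. Ann. Probab. *20* (1992), 901–941.

[2] O. Anava, E. Hazan, and A. Zeevi: Online time series prediction with missing data. In: Proc. 32nd International Conference on Machine Learning, PMLR *37* (2015), 2191–2199.

[3] D. Bailey: Sequential Schemes for Classifying and Predicting Ergodic Processes. Ph.D. Thesis, Stanford University 1976.

[4] L. Carleson: A counter example for measures bounded on $H^p$ for the bi-disc. Institut Mittag-Leffler, Report No. 7, 1974.

[5] O. Catoni: Statistical Learning Theory and Stochastic Optimization. Lecture Notes in Mathematics 1851, Springer 2004.

[6] N. Cesa-Bianchi and G. Lugosi: Prediction, Learning, and Games. Cambridge University Press 2006.

[7] T. Cover: Open problems in information theory. In: 1975 IEEE-USSR Joint Workshop on Information Theory 1975, pp. 35–36.

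[8] L. Györfi and G. Lugosi: Strategies for sequential prediction of stationary time series. In: Modeling Uncertainty (M. Dror, P. L'Ecuyer, and F. Szidarovszky, eds.), Kluwer 2002, pp. 225–248.

[9] S. Hanneke: Learning whenever learning is possible: universal learning under general stochastic processes. J. Mach. Learn. Res. *22* (2021). arXiv:1706.01418.

[10] M. Ito, A. Saito, and T. Nishizeki: Secret sharing scheme realizing general access structure. In: Proc. IEEE Globecom 1987, pp. 99–102.

[11] Ph. T. Maker: The ergodic theorem for a sequence of functions. Duke Math. J. *6* (1940), 27–30.

[12] G. Morvai and B. Weiss: Nonparametric sequential prediction for stationary processes. Ann. Probab. *39* (2011), 1137–1160.

[13] G. Morvai and B. Weiss: Estimating the conditional expectations for continuous time stationary processes. Kybernetika *56* (2020), 410–431.

[14] G. Morvai, S. Yakowitz, and P. Algoet: Weakly convergent nonparametric forecasting of stationary time series. IEEE Trans. Inform. Theory *43* (1997), 483–498.

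[15] G. Morvai, S. Yakowitz, and L. Györfi: Nonparametric inference for ergodic, stationary time series. Ann. Statist. *24* (1996), 370–379.

[16] D. Ornstein: Guessing the next output of a stationary process. Israel J. Math. *30* (1978), 292–296.

[17] B. Ryabko: Prediction of random sequences and universal coding. Probl. Inform. Trans. *24* (1988), 87–96.

[18] B. Scarpellini: Conditional expectations of stationary processes. Z. Wahrsch. Verw. Gebiete *56* (1981), 427–441.
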